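# A Tight Square-Root Lower Bound for Domain Randomized Policy Iteration with Preset Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under gradient dominance, damped policy iteration is known to converge linearly on the average linear quadratic cost of $M$ sampled systems. We show that its rate cannot be made independent of $M$, even for a fixed distribution. Call nonnegative step sizes and momentum weights *preset* if they do not depend on the initial gain. Under a local condition at the stability boundary, every preset method that preserves stability from a fixed segment of initial gains needs order $\sqrt M$ iterations to reach a fixed accuracy, with probability arbitrarily close to one. The condition holds for two uniformly randomized inverted pendulums with a small sampling period. Their gradient-dominance constant is uniform in $M$, yet the best constant step needs $\Theta(\sqrt M\log(1/\varepsilon))$ iterations. On the same examples, gain-dependent steps need only $O(\log(1/\varepsilon))$ iterations for every finite $M$. On the expected cost itself, every stability-preserving step-size rule fails from an open set of initial gains.

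## I. Introduction

Controllers designed in simulation must tolerate errors in the simulator. Domain Randomization (DR) addresses this by optimizing one policy over many randomly drawn models [1]. Drawing more models improves the approximation of the expected cost and makes each iteration more expensive. One would not expect it to increase the *number* of iterations.

Linear quadratic regulation (LQR) allows this expectation to be tested. For a single system, policy gradient converges globally [2] and Policy Iteration (PI) converges quadratically [3]. For DR-LQR under small heterogeneity, policy gradient has been analyzed on the sample average [4] and on the expected cost [5].

Pasdar and Adib Yaghmaie [6] extend PI to the sample average. Their update is a multi-system relative of the damped Anderson–Moore iteration [7]. On a compact level set, they prove that a sufficiently small constant step preserves stability, drives the gradient to zero, and converges linearly under gradient dominance. Modares [8] adds curvature and stability corrections to the same type of update. The constants in [6] depend on the sample, and we know of no earlier lower bound on how the rate must depend on its size $M$.

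In this paper, we prove such a bound for a fixed distribution. The reason behind it is that a sample with stability margin $s$ contributes only $O(1/(Ms^2))$ to the update. The algorithm therefore does not notice that it is destabilizing that sample until $s$ is of order $M^{-1/2}$. A connectedness argument turns this observation into a lower bound for all preset methods. Momentum [9], [10] and step-size schedules [11], which accelerate smooth convex optimization, do not avoid it.

We then study the pendulum of [4], [6] with one or two additional random actuator factors. For the weights and ranges of Section IV and a sufficiently small sampling period, we obtain the following worst-case counts over a level set of initial gains. All methods are required to preserve stability.

| Objective | Step sizes | Iterations |
|---|---|---|
| $M$ samples | best constant | $\Theta(\sqrt M\log(1/\varepsilon))$ |
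| $M$ samples | best preset, with momentum | $\Theta(\sqrt M)$ for small fixed $\varepsilon$ |
| $M$ samples | gain-dependent | $O(\log(1/\varepsilon))$ |
| expected cost | arbitrary | no convergence to a stationary point |

Section II fixes the setting. Section III proves the lower bounds in arbitrary dimension. Section IV treats the pendulum and proves the upper bounds, and Section V concludes.

## II. Preliminaries

**Notations:** Gains and gradients carry the Frobenius norm and inner product, and operators carry the induced norm. The spectral radius is $\rho(\cdot)$. Positive constants $c,C$ may change from line to line and never depend on $M$ or on the sample.

### A. Domain Randomized LQR

Let $\Theta\subset\mathbb R^p$ be a compact box, and let $\mathcal D$ have a density on $\Theta$ that is bounded above and below by positive constants. Let $(A(\theta),B(\theta))$ be smooth near $\Theta$, and let $Q\succeq0$ and $R\succ0$. When $F=A(\theta)+B(\theta)K$ is Schur stable, define
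$$P=Q+K^\top RK+F^\top PF,\qquad \Sigma=I+F\Sigma F^\top .$$
The cost and its gradient [2] are
$$J(K;\theta)=\operatorname{Tr}\big((Q+K^\top RK)\Sigma\big),\qquad \nabla J=2\big[(R+B^\top PB)K+B^\top PA\big]\Sigma .$$
We also use the self-adjoint operator
$$H(K;\theta):X\mapsto 2(R+B^\top PB)X\Sigma,\qquad H\succeq2\lambda_{\min}(R)I .$$

Let $\theta_1,\dots,\theta_M$ be independent draws from $\mathcal D$. The subscripts $SA$ and $DR$ denote the sample average and the expectation. The set $\mathcal K_M$ consists of the gains that stabilize all samples, and $\mathcal K_{js}$ of those that stabilize all of $\Theta$. We write
$$\operatorname{gap}(K)=J_{SA}(K)-\inf_{\mathcal K_M}J_{SA}.$$

### B. Policy Iteration and Preset Methods

The algorithm of [6] can be written as
$$K_{i+1}=K_i+\alpha\Delta(K_i),\qquad \Delta=-H_{SA}^{-1}\nabla J_{SA}.\tag{1}$$
A *preset method* is an iteration
$$K_{i+1}=K_i+\sum_{\ell=0}^{i}\alpha_{i\ell}\,\Delta(K_\ell),\qquad\alpha_{i\ell}\ge0.$$
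Its coefficients may depend arbitrarily on $\mathcal D$, $M$ and the sampled systems, but not on $K_0$. This class includes (1), every step-size schedule, heavy-ball momentum, and the query points of Nesterov's method.

A method is *safe* on a set of initial gains if, from each of them, all segments $[K_i,K_{i+1}]$ lie in $\mathcal K_M$. This is the form of stability preservation in [6, Thm. 1 and Lemma 1].

## III. Lower Bounds

We first describe the update near the stability boundary, and then derive lower bounds for the sample average and for the expected cost. Define the margins
$$s(K,\theta)=1-\rho\big(A(\theta)+B(\theta)K\big),\qquad \sigma(K)=\min_j s(K,\theta_j).$$

**Assumption 1 (Blocking point).** We have $p\ge3$, and there are a gain $K^\circ$ and a vertex $\theta^\circ$ of $\Theta$ such that:

1. $s(K^\circ,\theta)>0$ for $\theta\ne\theta^\circ$, and $s(K^\circ,\theta^\circ)=0$. At $\theta^\circ$, the eigenvalues of modulus one are a simple real eigenvalue or a simple conjugate pair. In particular, $s$ is smooth near $(K^\circ,\theta^\circ)$.
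2. $s(K^\circ,\cdot)$ has positive derivative at $\theta^\circ$ along every edge leaving $\theta^\circ$.
3. $\langle N,\Delta^\circ\rangle<0$, where $N=\nabla_Ks(K^\circ,\theta^\circ)$, $g^\circ=\mathbb E\nabla J(K^\circ;\theta)$, $H^\circ=\mathbb EH(K^\circ;\theta)$ and $\Delta^\circ=-(H^\circ)^{-1}g^\circ$.

The last condition says that the expected update points out of $\mathcal K_{js}$. The next lemma shows that the expectations in it exist.

### A. The Update near the Boundary

Put $r(\theta)=\|\theta-\theta^\circ\|$, $r_j=r(\theta_j)$, $r_*=\min_jr_j$ and $s^\circ(K)=s(K,\theta^\circ)$.

**Lemma 1 (Margin bounds).** Under conditions 1 and 2, there are $c_0,C_0>0$ such that, for all $K$ near $K^\circ$ and all $\theta\in\Theta$,
$$c_0r(\theta)\le s(K,\theta)-s^\circ(K)\le C_0r(\theta).\tag{2}$$
Moreover, $\|\nabla J\|+\|H\|\le C_0/s^2$ whenever $s=s(K,\theta)>0$.

**Proof.** For $r(\theta)\le r_0$ with $r_0$ small, (2) follows from condition 2 and continuity of $\nabla_\theta s$. In this region the dominant eigenvalues are simple and separated in modulus from the others. Hence $\|F^t\|\le C\rho(F)^t$ and $\|P\|+\|\Sigma\|\le C/s$, which gives the second claim.

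For $r(\theta)\ge r_0$ and $K$ close to $K^\circ$, compactness bounds $s$ away from zero and bounds $P$ and $\Sigma$, while $s^\circ(K)$ is arbitrarily small. Both claims follow there too. ∎

Since $p\ge3$, we have $\mathbb Er^{-2}<\infty$. Thus $g^\circ$ and $H^\circ$ are finite.

**Lemma 2 (Boundary layer).** Let Assumption 1 hold, and write $\Psi=(\nabla J,H)$ and $\Psi^\circ=(g^\circ,H^\circ)$, with the sum norm. For each $\xi>0$, every sufficiently small closed ball $\Omega$ around $K^\circ$ has the following properties.

1. $\|\Psi_{DR}-\Psi^\circ\|\le\xi$ on $\Omega\cap\mathcal K_{js}$.
2. For each $\beta\in(0,1)$ there is $C_\beta$ such that, for large $M$ and with probability at least $1-\beta$,
$$\|\Psi_{SA}(K)-\Psi^\circ\|\le\xi\quad\text{for all }K\in\Omega\text{ with }\sigma(K)\ge C_\beta/\sqrt M .$$

**Proof.** Let $C_1=4C_0/c_0^2$. By Lemma 1, $\|\Psi(K;\theta)\|\le C_1r^{-2}$ whenever $s(K,\theta)\ge c_0r/2>0$. This covers all $\theta\neq\theta^\circ$ if $s^\circ(K)\ge0$.

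Choose $\varrho>0$ with $C_1\mathbb E[r^{-2}\mathbf 1_{r<\varrho}]\le\xi/6$. Then choose $\Omega$ so that $\|\Psi(K;\theta)-\Psi(K^\circ;\theta)\|\le\xi/6$ for $K\in\Omega$ and $r\ge\varrho$. The first claim follows.

Now let $K\in\Omega$ have $\sigma(K)>0$. By (2), $s^\circ(K)>-C_0r_*$. Therefore $s(K,\theta_j)\ge c_0r_j/2$ for every $j$ outside
$$\mathcal N=\{j:r_j\le2C_0r_*/c_0\}.$$
Consequently,
$$\|\Psi_{SA}(K)-\Psi^\circ\|\le\|\Psi_{SA}(K^\circ)-\Psi^\circ\|+\frac\xi6+\frac{2C_1}M\sum_{r_j<\varrho}r_j^{-2}+\frac{C_0|\mathcal N|}{M\sigma(K)^2}.$$
The first three terms do not depend on $K$. By the law of large numbers, their sum is at most $5\xi/6$ with probability tending to one.

For fixed $x$ and large $M$, we have $\Pr(r_*>xM^{-1/p})\le e^{-cx^p}$. The expected number of samples with $r_j\le(2C_0/c_0)xM^{-1/p}$ is at most $Cx^p$. Taking $x$ large and applying Markov's inequality gives $n_\beta$, independent of $M$, with $\Pr(|\mathcal N|>n_\beta)\le\beta/2$. Set $C_\beta^2=6C_0n_\beta/\xi$. ∎

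### B. Preset Methods

Outside a layer of width $O(M^{-1/2})$, the update keeps pointing toward instability. Runs from different initial gains reach this layer at different times, and a preset method must slow down for each of them.

**Theorem 1 (Square-root lower bound).** Under Assumption 1, every neighborhood of $K^\circ$ contains a segment $\mathcal I\subset\mathcal K_{js}$, with an endpoint $K^+$, for which the following holds with some $\varepsilon_0>0$. For each $\beta\in(0,1)$ there is $c_\beta>0$ such that, for large $M$ and with probability at least $1-\beta$:

1. Every preset method that is safe on $\mathcal I$, when started at $K^+$, satisfies
$$\operatorname{gap}(K_i)\ge\varepsilon_0,\qquad\|\nabla J_{SA}(K_i)\|\ge\varepsilon_0\qquad\text{for all }i\le c_\beta\sqrt M .$$
2. Every constant step that is safe on $\mathcal I$ satisfies $\alpha\le1/(c_\beta\sqrt M)$.

**Proof.** *Choice of constants.* Put $\nu=-\langle N,\Delta^\circ\rangle/2$ and $\Lambda=2\|\Delta^\circ\|$. Choose $0<\xi\le\frac12\min\{\|g^\circ\|,\|N\|\}$ so small that $\|(g,H)-\Psi^\circ\|\le\xi$ and $\|N'-N\|\le\xi$ imply
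$$\|H^{-1}g\|\le\Lambda,\qquad\langle N',-H^{-1}g\rangle\le-\nu .\tag{3}$$
Take $\Omega$ from Lemma 2, with radius $2x_1$. Shrink it so that, for some $r_1>0$, we have $\|\nabla_Ks(K,\theta)-N\|\le\xi$ whenever $K\in\Omega$ and $r(\theta)\le r_1$.

Let $K(x)=K^\circ+xN/\|N\|$ and $T=x_1/(12\Lambda)$. For $0<x\le x_1$ we have $s^\circ(K(x))\ge x\|N\|/2$, so $K(x)\in\mathcal K_{js}$ by (2). Choose $x_0\in(0,x_1)$ with $s^\circ(K(x_0))\le\nu T/4$. Set
$$\mathcal I=K([x_0,x_1]),\qquad K^+=K(x_1).$$
On the ball $\Omega^+\subset\Omega$ of radius $2\Lambda T$ around $K^+$, we have $\sigma\ge s^\circ\ge x_1\|N\|/4$.

Apply Lemma 2 with $\beta/2$, and put $w=C_{\beta/2}/\sqrt M$. Since $r_*\to0$ in probability, we may also assume
$$C_0r_*\le\min\{c_0r_1,\nu T/4\},\qquad w<\min\{\nu T/2,\,x_1\|N\|/4\}.$$
In particular, $\sigma(K(x_0))\le\nu T/2$.

*Loss of margin.* Call a direction *regular* if it equals $\Delta(K)$ for some $K\in\Omega$ with $\sigma(K)\ge w$. By (2), an index $j$ attaining $\sigma(K)$ has $r_j\le C_0r_*/c_0\le r_1$. Suppose that $K$ and $K'=K+\sum b_\ell\Delta_\ell$ lie in $\Omega$, with $b_\ell\ge0$ and all $\Delta_\ell$ regular. Integrating $\nabla_Ks(\cdot,\theta_j)$ along $[K,K']$ and using (3) gives
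$$\sigma(K')\le\sigma(K)-\nu\sum b_\ell .\tag{4}$$

*Accumulated step size.* Let $\bar\alpha_i=\sum_\ell\alpha_{i\ell}$ and $T_i=\sum_{\ell<i}\bar\alpha_\ell$. We claim that
$$T_i\le T\quad\Longrightarrow\quad T_{i+1}\le\max\{T/2,\;T_i+w/\nu\}.\tag{5}$$

Assume $T_i\le T$. Call a run from $\mathcal I$ *free* if $\sigma(K_\ell)\ge w$ for all $\ell\le i$. Along a free run, induction shows that $\|K_\ell-K_0\|\le\Lambda T_\ell$ and that $\Delta(K_\ell)$ is regular for all $\ell\le i$. By (4), the margins $\sigma(K_\ell)$ are nonincreasing.

Consider the point of $[K_i,K_{i+1}]$ reached with total weight $\min\{\bar\alpha_i,T\}$. It lies in $\Omega$, and by safety it has positive margin. Hence (4) gives
$$\nu\min\{\bar\alpha_i,T\}<\sigma(K_i)\le\sigma(K_0)-\nu T_i .\tag{6}$$

The same induction keeps the run from $K^+$ in $\Omega^+$, where $\sigma>w$, so that run is free. If the run from $K(x_0)$ is also free, then (6) gives $T_{i+1}<T/2$.

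Otherwise, consider $\min_{\ell\le i}\sigma(K_\ell)$ as a function of $K_0\in\mathcal I$. It is continuous, because the coefficients are preset and $\Delta$ is continuous on $\mathcal K_M$. It is below $w$ at one endpoint and above $w$ at the other, so it equals $w$ for some run. That run is free and has $\sigma(K_i)=w$. Now (6) gives $\bar\alpha_i<w/\nu$, which proves (5).

*Conclusion.* By (5), $T_i\le T$ for all $i\le i_0:=\lfloor\nu T/(2w)\rfloor$, and $i_0$ is of order $\sqrt M$. Until then, the run from $K^+$ stays within distance $\Lambda T$ of $K^+$.

On $\Omega^+$ we have $\|\nabla J_{SA}-g^\circ\|\le\|g^\circ\|/2$. Thus $\|\nabla J_{SA}(K_i)\|\ge\|g^\circ\|/2$, and moving a distance $\Lambda T$ from $K_i$ along $-g^\circ$ lowers the cost by at least $\Lambda T\|g^\circ\|/2$. This proves the first claim. For a constant step, $i_0\alpha\le T$ proves the second. ∎

The proof also applies to policy gradient. It suffices to replace $H$ by the identity, so that condition 3 becomes $\langle N,g^\circ\rangle>0$.

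### C. The Expected Cost

For the expected cost, the boundary layer is absent. The next result shows that the stationarity theorem [6, Thm. 4] does not extend to $J_{DR}$, however the steps are chosen.

**Theorem 2 (Failure of every step-size rule).** Let Assumption 1 hold and fix a neighborhood of $K^\circ$. There is a nonempty open set of gains $K_0\in\mathcal K_{js}$ with the following property. Suppose that
$$K_{i+1}=K_i-\alpha_iH_{DR}(K_i)^{-1}\nabla J_{DR}(K_i)$$
for arbitrary $\alpha_i\ge0$, and that all segments $[K_i,K_{i+1}]$ lie in $\mathcal K_{js}$. Then the iterates never leave the neighborhood, and $\|\nabla J_{DR}(K_i)\|\ge\|g^\circ\|/2>0$ for all $i$.

**Proof.** Use the constants of the previous proof, with $\Omega$ inside the given neighborhood. Take $\|K_0-K^\circ\|<x_1$ and $0<s^\circ(K_0)<\nu T$. Parametrize the polygonal path by accumulated step size.

By Lemma 2 and (3), the path has speed at most $\Lambda$ in $\Omega$, and $s^\circ$ decreases along it at rate at least $\nu$. The path cannot leave $\Omega$ before time $T$, and by that time $s^\circ$ would be negative. Hence $\sum_i\alpha_i<T$ and the path stays in $\Omega$, where Lemma 2 gives the gradient bound. ∎

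This behavior is related to the jamming of feasible-direction methods [12]. Cost averaging has long been used to promote robust stability [13], but here the average does not repel the iterates from the boundary.

## IV. Analysis of the Inverted Pendulum

We now show that Assumption 1 holds on an otherwise benign problem, and that the exponent $1/2$ is exact there. Consider
$$A=\begin{bmatrix}1&h\\10h/l&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \eta h/(ml^2)\end{bmatrix},\qquad\eta=\eta_1\cdots\eta_{p-2}.$$
The mass $m$, the length $l$ and the actuator factors $\eta_i$ are independent and uniform on $[1-\delta,1+\delta]$, with $0<\delta<1$. The plant of [4], [6] has $p=2$, $\delta=1/4$ and $h=0.01$. We take $R=1$ and $Q=\operatorname{diag}(1,q)$, with $0<q\le(1-\delta)/10$.

The cost is of order $1/h$, so we use the level set
$$\mathcal L=\{K\in\mathcal K_M:hJ_{SA}(K)\le\gamma\}.$$
Throughout, $p,\delta,q,\gamma$ are fixed first, and $h$ is then taken sufficiently small, independently of $M$.

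Write $K=-[k,\ d]$, and put
$$\tau=\frac{10ml}\eta,\quad\iota=\frac{ml^2}\eta,\quad z=k-\tau,\quad a=\frac z\iota,\quad b=\frac d\iota,\quad u=hb,\quad v=h^2a .$$
Then $F=\left[\begin{smallmatrix}1&h\\-ha&1-hb\end{smallmatrix}\right]$ is stable exactly when $v>0$, $u>v$ and $4-2u+v>0$. These conditions are affine in $K$, so a method is safe as soon as its iterates are stabilizing.

Solving $\Sigma=\operatorname{diag}(\omega,1)+F\Sigma F^\top$ gives
$$\begin{gathered}\Sigma_{22}=\frac{2+\omega a(2-u+v)}{(u-v)(4-2u+v)},\qquad\Sigma_{12}=-\frac{\omega+h^2\Sigma_{22}}{2h},\\ a\Sigma_{11}=\frac{2-u+v}2\Sigma_{22}+\omega\frac{u+v}{2h^2}.\end{gathered}\tag{7}$$
The value $\omega=1$ gives the state covariance. The solution $\Sigma^0$ for $\omega=0$ gives
$$B^\top PB=(h/\iota)^2\operatorname{Tr}\big((Q+K^\top K)\Sigma^0\big).\tag{8}$$

### A. Uniform Gradient Dominance

The next lemma uses the logarithmic change of variables from geometric programming [14].

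**Lemma 3 (Hidden convexity).** Let $\mathcal B\subset(0,\infty)^2$ be a sufficiently large compact rectangle in the $(k,d)$-plane. For small $h$:

1. All gains with $hJ(K;\theta)\le\gamma$ for some $\theta$ lie in a fixed compact subset of the interior of $\mathcal B$. On $\mathcal B$, stability is equivalent to $z>0$.
2. On $\mathcal B\cap\{z>0\}$ we have $hJ=\varphi/z$ and $\varphi\ge d/2$, where $\varphi$ is smooth in $(k,d,\theta,h)$ on $\mathcal B\times\Theta$ up to $h=0$.
3. On the same set, $hJ$ is strongly convex in $(\log k,\log d)$, uniformly in $\theta$.

Consequently, $\mathcal L$ is compact, and for every $M$ and every sample,
$$\|\nabla J_{SA}(K)\|^2\ge c\operatorname{gap}(K)\qquad\text{on }\mathcal L.\tag{9}$$

**Proof.** For a stable gain, $4-2u+v<\min\{4,\,2(2-u+v)\}$. So (7) gives
$$\gamma\ge qh\Sigma_{22}\ge\frac{q(1+a)}{2b}.$$
Since also $k>\tau$, an upper bound on $b$ will confine $(k,d)$ to a compact subset of $(0,\infty)^2$.

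If $u\ge1$, then $\Sigma\succeq I$ gives $\gamma\ge hd^2\ge\iota d$. If $u<1$, put $\zeta=(a,b)^\top$. By (7),
$$(\Sigma\zeta)_1=(1-u+v/2)\Sigma_{22}+v/(2h^2)\ge0.$$
The $(2,2)$ entry of the Lyapunov equation gives $2h(\Sigma\zeta)_2=1+h^2\zeta^\top\Sigma\zeta\ge1$. Since $\iota\zeta=(k-\tau,d)^\top$,
$$b/2\le h\zeta^\top\Sigma\zeta\le2\iota^{-2}(1+\tau^2)hJ\le C\gamma .$$
On $\mathcal B$, the last two stability conditions hold automatically for small $h$. This proves the first claim. The second follows from (7) and $\varphi\ge zh\Sigma_{11}\ge d/2$.

Setting $h=0$ in $\varphi$ gives $2\varphi/z=U_\theta/d+V_\theta d$, where
$$U_\theta=(1+k^2)\Big(\iota+\frac{\iota^2}z\Big)+q(\iota+z),\qquad V_\theta=\iota+\frac{1+\tau^2}z .\tag{10}$$
Because $q\tau\le\iota$, this function is a nonnegative combination of terms $k^nd^{\pm1}$ and $k^nd^{\pm1}/z$. Each term is log-convex in $(\log k,\log d)$, since $y\mapsto-\log(e^y-\tau)$ is convex.

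In a direction $(y_1,y_2)$, the two terms $\iota^2/(zd)$ and $d/z$ alone contribute a second derivative of at least
$$\frac{\iota^2}{zd}\Big(\frac{ky_1}z+y_2\Big)^2+\frac dz\Big(\frac{ky_1}z-y_2\Big)^2\ge c\Big(\frac{y_1^2}{z^3}+\frac{y_2^2}z\Big).$$
For $h>0$, the function changes by $h\psi/z$ with $\psi$ smooth. The second derivative of this change is at most $Ch(y_1^2/z^3+y_2^2/z)$ in absolute value. This proves the third claim.

Compactness follows from the first claim and $hJ\ge c/z$. Finally, $\mathcal B\cap\mathcal K_M$ is a rectangle in logarithmic coordinates, so strong convexity gives (9). ∎

The hypotheses of [6, Thm. 5] therefore hold on $\mathcal L$, with a gradient-dominance constant independent of $M$.

### B. Existence of a Blocking Point

Let $\bar\tau=\max_\Theta\tau$.

**Lemma 4 (Two blocked distributions).** Let $(p,\delta)=(3,1/2)$ or $(4,1/4)$. There is $d^\circ>0$ such that, for large $\gamma$ and small $h$, the gain $K^\circ=-[\bar\tau,\ d^\circ]$ satisfies Assumption 1 and $hJ_{DR}(K^\circ)<\gamma$. For $(3,1/2)$, moreover, $J_{DR}$ has a unique minimizer in $\mathcal K_{js}$, and its minimum is smaller than $J_{DR}(K^\circ)$.

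**Proof.** Let $\theta^\circ$ be the vertex maximizing $\tau$. At $z=0$ the eigenvalues of $F$ are $1$ and $1-u$, and nearby $s=hz/d+O(z^2)$. Thus conditions 1 and 2 hold, and $N$ points toward increasing $k$. In the coordinates $(k,d)$, condition 3 reads
$$H^\circ_{22}g^\circ_1-H^\circ_{12}g_2^\circ>0.$$

Set $U=\mathbb EU_\theta$, $V=\mathbb EV_\theta$, $Y=\mathbb E(\iota+z)$ and $G=\mathbb E(\iota+\iota^2/z)$. We evaluate these at $k=\bar\tau$, and primes denote right derivatives in $k$.

By (8), $B^\top PB=O(h/z)$. Since $\mathbb Ez^{-2}<\infty$, dominated convergence gives $hH^\circ_{12}\to-1$ and $hH^\circ_{22}\to Y/d$ as $h\to0$. Together with (10), this yields
$$2h^2\big(H^\circ_{22}g^\circ_1-H^\circ_{12}g^\circ_2\big)\to\frac{YU'-U}{d^2}+YV'+V .$$
The limit is positive for a small $d=d^\circ$ provided that
$$YU'-U=G(2kY-1-k^2)-(1+k^2)Y\,\mathbb E[\iota^2/z^2]>0 .$$
Jensen's inequality gives $G\ge\mathbb E\iota\ge1$, and $\iota\le(1+\delta)\tau/10$. It therefore suffices to check that
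$$\Big(\frac{1+\delta}{10}\Big)^2Z<\frac{2k}{1+k^2}-\frac1{1+k-\mathbb E\tau},\qquad Z:=\mathbb E\frac{\tau^2}{z^2}.\tag{11}$$

Let $\chi=(1-\delta)/(1+\delta)$, and let $\mu_n=\frac{1-\chi^{n+1}}{(1-\chi)(n+1)}\le1$ be the moments of the uniform law on $[\chi,1]$. For $X=\tau/\bar\tau$ and $n\ge2$, independence gives
$$\mathbb EX^n=\mu_n^2(\chi\mu_{n-2})^{p-2},\qquad Z=\sum_{n\ge2}(n-1)\mathbb EX^n .$$

For $(3,1/2)$, we have $k=45$ and $\mathbb E\tau=10\ln3<11$, and
$$Z\le\tfrac98\sum_{n\ge2}(n+1)^{-2}<0.45.$$
The left side of (11) is below $0.011$ and the right side is above $0.015$.

For $(4,1/4)$, we have $k=250/9$ and $\mathbb E\tau=40\ln^2(5/3)<10.44$. Using $\mu_n\le\min\{1,2.5/(n+1)\}$,
$$Z\le0.36\Big(\frac{25}{36}+\frac{25}{32}+\frac{25}{48}+\sum_{n\ge5}\frac{2.5^4}{(n-1)n(n+1)}\Big)<1.08 .$$
The left side of (11) is below $0.0169$ and the right side is above $0.0173$. In both cases, we take $\gamma$ above the limit of $hJ_{DR}(K^\circ)$.

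It remains to locate the minimizer for $(3,1/2)$. Minimizing the limiting cost over $d$ gives $\sqrt{UV}$. At $k=\bar\tau$, we have $kU'\le2k^2G+qk\le2U$, because $2Y>k$. Also, since $k/z^2-2/z\ge-1/k$,
$$-kV'-2V\ge15\sum_{n\ge2}(n-3)\mu_n^2\mu_{n-2}-\frac1{45}-\frac{13}6\ln3 .$$
The term $n=2$ contributes $-15(13/27)^2>-3.48$. For $n\ge4$ we have $\mu_n^2\mu_{n-2}\ge3.2/((n+1)^2(n-1))$, so these terms contribute at least
$$48\sum_{n\ge4}\Big(\frac1{(n+1)^2}-\frac2{(n-1)n(n+1)}\Big)>6.5 .$$
The last two terms of the bound total more than $-2.41$. Hence $-kV'>2V$, and so $(UV)'<0$.

Thus some gain with $k>\bar\tau$ has a limiting cost below the infimum over the line $k=\bar\tau$. On $\mathcal B\cap\{k\ge\bar\tau\}$, the function $hJ_{DR}$ is continuous and converges uniformly as $h\to0$, because $\mathbb Ez^{-1}$ is bounded. The strict inequality therefore persists for small $h$. Lemma 3 excludes minimizers outside $\mathcal B$ and gives uniqueness. ∎

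For $(3,1/2)$, the failure in Theorem 2 is therefore purely algorithmic: a unique jointly stabilizing optimum exists, and PI cannot reach it.

### C. The Optimal Rate for a Constant Step

From now on $h$ is fixed, and constants may depend on it. We write $g=\nabla J_{SA}$, $H=H_{SA}$ and $\Delta$ in the coordinates $(k,d)$. Define
$$W=\frac1M\sum_jz_j^{-2},\qquad\kappa=\frac{H_{12}}{H_{22}},\qquad e=g_1-\kappa g_2,\qquad S=H_{11}-\kappa H_{12}>0.$$
Block elimination gives
$$\Delta_1=-e/S,\qquad\Delta_2=-g_2/H_{22}-\kappa\Delta_1 .\tag{12}$$

**Lemma 5 (Repulsion inside the layer).** On $\mathcal L$,
$$\frac1M\sum_jz_j^{-1}+|H_{12}|+H_{22}+|g_2|\le C,$$
$$cW\le H_{11}\le CW,\qquad cW-C\le-g_1\le CW .$$
There is also a constant $W_1$ such that $e<0$, $c\le\Delta_1\le C$ and $|\Delta_2|\le C$ on $\mathcal L\cap\{W\ge W_1\}$.

**Proof.** The bounds on $\frac1M\sum z_j^{-1}$ and on $g$ follow from $hJ=\varphi/z$ with $\varphi\ge c$. By (7) and (8), $\Sigma_{12}$ and $\Sigma_{22}$ are smooth on $\mathcal B$. The functions $z\Sigma_{11}$ and $z(1+B^\top PB)$ are smooth, and are bounded below by a positive constant for $z>0$. This gives the bounds on $H$.

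For large $W$, both $-e$ and $S$ lie between $cW$ and $CW$. The last claim then follows from (12). ∎

**Theorem 3 (Upper bound).** For the pendulum with any $p\ge2$, any $\delta\in(0,1)$ and small $h$, every sample admits a constant step $\alpha\ge c/\sqrt M$ that is safe on $\mathcal L$ and satisfies
$$\operatorname{gap}(K_{i+1})\le(1-c\alpha)\operatorname{gap}(K_i)\qquad\text{for all }K_0\in\mathcal L.$$
If $p=2$, then $\alpha\ge c$ with probability tending to one.

**Proof.** Let $W_0\ge\max\{1,W_1\}$ be a large constant, and put $\tau_{\max}=\max_j\tau_j$. Define $w>0$ by
$$\frac1M\sum_j(\tau_{\max}-\tau_j+w)^{-2}=W_0 .$$
Then $(MW_0)^{-1/2}\le w\le1$. Take $\alpha=c_1w$, with $c_1$ small and chosen after $W_0$. By Lemma 5 and $H\succeq2I$, the direction $\Delta$ is bounded on $\mathcal L$. So the step from any $K\in\mathcal L$ stays in $\mathcal B$ and has length at most $w/2$.

Suppose first that $k\ge\tau_{\max}+w$. Then $W\le W_0$ and $H\preceq CI$. Each $z_j$ keeps at least half its value along the step, so $\|\nabla^2J_{SA}\|\le\frac CM\sum z_j^{-3}\le C/w$ there. For small $c_1$, the cost falls by at least
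$$\alpha\Delta^\top H\Delta-\frac{C\alpha^2}w\|\Delta\|^2\ge\frac\alpha2g^\top H^{-1}g\ge c\alpha\operatorname{gap}(K),$$
where the last inequality uses (9).

Suppose next that $k<\tau_{\max}+w$. Then $W>W_0$, and every $z_j$ increases by $t=\alpha\Delta_1\in[c\alpha,w]$. With $\tilde\varphi_j$ denoting the new value of $\varphi_j$, the change in $hJ(\cdot;\theta_j)$ is
$$\frac{\tilde\varphi_j-\varphi_j}{z_j+t}-\frac{\varphi_jt}{z_j(z_j+t)}\le\frac{C\alpha}{z_j}-\frac{c\alpha}{(z_j+w)^2}.$$
These constants do not depend on $W_0$. Since $z_j+w\le2(\tau_{\max}-\tau_j+w)$, the average change is at most $\alpha(C-cW_0/4)$. This is at most $-\alpha$ for large $W_0$. As $h\operatorname{gap}\le\gamma$, the contraction follows.

Finally, let $p=2$. Then $\bar\tau-\tau\le Cr(\theta)$ implies $\mathbb E(\bar\tau-\tau)^{-2}=\infty$. Choose $w_0>0$ with $\mathbb E(\bar\tau-\tau+w_0)^{-2}>W_0$. Since $\tau_{\max}\le\bar\tau$, the law of large numbers gives $w\ge w_0$ with probability tending to one. ∎

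For small $h$, the slowdown is thus absent when only the mass and the length are randomized. For the distributions of Lemma 4, the upper bound is attained.

Let $i_M(\varepsilon)$ be the least $i$ for which some constant step, safe on $\mathcal L$, achieves $\operatorname{gap}(K_i)\le\varepsilon\operatorname{gap}(K_0)$ for all $K_0\in\mathcal L$.

**Theorem 4 (Tight rate).** Let $(p,\delta)=(3,1/2)$ or $(4,1/4)$, with $\gamma$ large and $h$ small. For each $\beta\in(0,1)$ there is $c_\beta>0$ such that, for large $M$ and with probability at least $1-\beta$,
$$c_\beta\sqrt M\log\frac1\varepsilon\le i_M(\varepsilon)\le C\sqrt M\log\frac1\varepsilon\qquad\text{for all }\varepsilon\in(0,\tfrac12].$$
On the same event, every preset method that is safe on $\mathcal L$ needs at least $c_\beta\sqrt M$ iterations, from a fixed initial gain, to reach a fixed positive accuracy.

**Proof.** The upper bound follows from Theorem 3.

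For the lower bounds, take the segment $\mathcal I$ of Theorem 1 so close to $K^\circ$ that $hJ_{DR}<\gamma$ on $\mathcal I$. The uniform law of large numbers gives $hJ_{SA}<\gamma$ on $\mathcal I$ with probability tending to one. Theorem 1 then gives the claim about preset methods. It also shows that every safe constant step satisfies $\alpha\le C_\beta/\sqrt M$.

The minimizer $K_\star$ of $J_{SA}$ is interior to $\mathcal L$, and its Hessian is positive definite by Lemma 3. The Jacobian of (1) at $K_\star$ is $I-\alpha H^{-1}\nabla^2J_{SA}$. The smallest eigenvalue $\lambda$ of $H^{-1}\nabla^2J_{SA}$ satisfies
$$0<\lambda\le\frac{\partial_d^2J_{SA}}{H_{22}}\le\frac CM\sum_jz_j^{-1}\le C .$$
Let $K_0$ tend to $K_\star$ along a corresponding eigenvector. For fixed $i$,
$$\operatorname{gap}(K_i)/\operatorname{gap}(K_0)\to(1-\alpha\lambda)^{2i}.$$
For large $M$ we have $\alpha\lambda\le1/2$. Accuracy $\varepsilon$ therefore requires $i\ge\log(1/\varepsilon)/(4\alpha\lambda)$. ∎

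In particular, the best possible contraction factor in [6, Thm. 5] is $1-\Theta(M^{-1/2})$ on these examples.

### D. Gain-Dependent Step Sizes

We finally show that the restriction to preset methods in Theorem 1 cannot be removed. A step chosen for the current gain can stop inside the layer, at a point where the PI direction is parallel to the boundary. We count policy improvements and treat one-dimensional searches as exact.

**Theorem 5 (A rate independent of $M$).** Consider the pendulum with any $p\ge2$, any $\delta\in(0,1)$ and small $h$. For every sample and every $K_0\in\mathcal L$, there are steps $\alpha_i\ge0$ such that the iterates $K_{i+1}=K_i+\alpha_i\Delta(K_i)$ stay in $\mathcal L$ and satisfy
$$\operatorname{gap}(K_i)\le(1-c)^{\lfloor i/3\rfloor}\operatorname{gap}(K_0).$$

**Proof.** From a nonoptimal gain, we contract the gap in at most three steps, none of which increases the cost.

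*First step.* Skip this step if $W\le W_1$ and $|e|\le|g_2|$. Otherwise, Lemma 5 and (12) give $|\Delta_2|\le C|\Delta_1|$. Minimize $J_{SA}$ along the ray. The new gradient is orthogonal to the search direction, so it satisfies $|g_1|\le C|g_2|$.

In either case, the current gain now has $\|g\|\le C|g_2|$. By (9) and Lemma 5,
$$\|\Delta\|\le C|g_2|,\qquad g_2^2\ge c\operatorname{gap},\qquad W<W_2,$$
for a constant $W_2>W_1$. It remains to lower the cost by $cg_2^2$.

*Second step.* Follow the new ray until $e$ vanishes or the step reaches a small constant $\alpha_0$. On $\mathcal B\cap\mathcal K_M\cap\{W\le W_2\}$, the derivatives of $g_2$ and $\kappa$ are $O(W)$, and hence bounded. Denote values along the ray by tildes. Then
$$|\tilde g_2-g_2|+|\tilde\kappa-\kappa|\le C\alpha_0|g_2|,$$
and (12) gives
$$\tilde g^\top\Delta=-\frac{\tilde ee}S+(\tilde\kappa-\kappa)\tilde g_2\Delta_1-\frac{\tilde g_2g_2}{H_{22}}\le-cg_2^2 .$$
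Here we used $\tilde ee\ge0$ and took $\alpha_0$ small.

The ray therefore stays in $\mathcal L$ while $W\le W_2$. It stops before $W$ reaches $W_2$, because $W$ increases only when $e>0$, whereas $e<0$ on $\mathcal L\cap\{W\ge W_1\}$. If the step reaches $\alpha_0$, the cost has fallen by $cg_2^2$.

*Third step.* Otherwise we have arrived at a gain with $\tilde e=0$ and $|\tilde g_2|\ge|g_2|/2$. Its direction is $(0,-\tilde g_2/\tilde H_{22})$, which changes no $z_j$. Along this direction, $|\partial_d^2J_{SA}|\le\frac CM\sum z_j^{-1}\le C$. A small constant step therefore lowers the cost by $cg_2^2$. ∎

## V. Conclusion

Drawing more systems from a fixed distribution can slow policy iteration down. Near a blocking point, safe preset methods need order $\sqrt M$ iterations, and on the expected cost no safe step-size rule escapes. For two randomized pendulums, the square-root bound is tight even though gradient dominance holds uniformly in $M$. Gain-dependent steps remove the dependence on $M$ for every finite sample.

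The upper bounds are proved only for the pendulum. We have not computed the admissible range of sampling periods, so we make no claim for the particular value $h=0.01$. It remains open whether ordinary backtracking attains a rate independent of $M$, and whether more degenerate boundaries force a larger exponent.
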